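# Which Notions of Conformant Plan Can Epistemic PDL Express?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li and Wang expressed the existence of a conformant plan by one formula of an epistemic PDL over uncertainty maps. We ask for which other notions of plan this can be done. A notion of plan is given by a regular property of execution trees, required from every possible initial state. We assume that each action has a twin that the property treats alike, as happens when there are at least two actions and their names are ignored. Then plan existence is expressible exactly when the property can be checked step by step with bounded lookahead, and the epistemic μ-calculus does no better. With converse actions, it is expressible exactly when the property can be checked branch by branch with bounded lookahead. Both conditions are decidable, and the first is PSPACE-complete for LTL$_f$ constraints. The existence of weak plans is expressible in none of the three languages.

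## 1 Introduction

A *conformant plan* is a sequence of actions that succeeds although the agent does not know her initial state and observes nothing on the way. Consider a delivery drone that has lost its positioning signal and is at $s_1$ or $s_2$ in the following map:

$$s_1\xrightarrow{\ \mathsf{east}\ }s_3,\qquad s_2\xrightarrow{\ \mathsf{east}\ }s_4,\qquad s_3,s_4\xrightarrow{\ \mathsf{east}\ }s_5,\qquad s_3,s_4,s_5\xrightarrow{\ \mathsf{down}\ }s_6 .$$

The depot is at $s_6$, so flying east and then down is a conformant plan. Suppose now that the parcel must also pass a scanner, and that the scanners are at $s_3$ and $s_5$. Then the drone has to fly east twice. With a further scanner at $s_2$ the short plan would work again, although the uncertainty after the first step is $\{s_3,s_4\}$ in both cases. So some notions of success depend on more than the current uncertainty.

Yu, Li and Wang [14] introduced a logic, EPDL, in which actions update this uncertainty. They proved that a conformant plan for $\phi$ over the actions $\mathtt B$ exists iff

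$$\theta_{\mathtt B,\phi}=\big\langle\big(\textstyle\sum_{a\in\mathtt B}(?K\langle a\rangle\top;a)\big)^*\big\rangle K\phi$$

holds. Their journal version [10] also allows regular constraints on the action sequence. They stress that success must be read as $K(\!|a_1|\!)\cdots(\!|a_n|\!)\phi$, which differs from $K(\!|a_1;\dots;a_n|\!)\phi$. Here $(\!|\pi|\!)\phi$ abbreviates $[\pi]\phi\wedge\langle\pi\rangle\phi$. Would the second reading have had a formula too? Is there one for the scanner requirement, or for *weak* plans (cf. [3]), which need only a chance of success from each initial state? The drone example does not settle this, since a formula may look arbitrarily far ahead and may nest knowledge and iteration.

In AI planning, requirements on the course of an execution are written in temporal logic or as PDDL3 trajectory constraints [9]. They are commonly handled by combining the domain with an automaton (cf. [5]). That changes the map, whereas we ask what a formula can say about the given map.

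The closest work is by Dima, Maubert and Pinchinat. They show in [7] that the epistemic μ-calculus cannot express that a blindfolded agent has a uniform strategy to reach $p$. In [8] they also show that winning strategies are expressible when the winning condition is observable. Thus a negative instance and a sufficient condition are known. The agent of [7] does not register her own actions, so that setting is not literally ours, but the pigeonhole argument of Section 3.3 is modelled on theirs. We know of no earlier exact boundary, and of no lower bound for plan existence that allows the formula to look into the past.

We describe a notion of plan by a *criterion*, a set of acceptable execution trees. For regular criteria, and under the twin assumption of the abstract, we prove the following.

- Plan existence is expressible in EPDL iff it is expressible in the epistemic μ-calculus iff the criterion is *local*. In that case a formula of the same form as $\theta_{\mathtt B,\phi}$ works: a regular program with knowledge guards, followed by $K\phi$ (Theorem 3.1).
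- Plan existence is expressible in EPDL with converse iff the criterion is *pathwise* (Theorem 4.1). All regular trajectory constraints are pathwise. Weak plans and the second reading above are not.
- Both conditions are decidable (Theorem 5.1). Deciding whether planning under an LTL$_f$ constraint is expressible in EPDL is PSPACE-complete (Theorem 5.2).

Section 2 sets up the languages and the criteria. Sections 3 and 4 prove the two characterizations, Section 5 treats the decision problems, and Section 6 lists what remains open.

## 2 Basic framework

### 2.1 Three languages over uncertainty maps

Fix a finite set $\mathtt B$ of actions. An *uncertainty map* $\mathcal M=\langle\mathcal N,U\rangle$ is a Kripke model $\mathcal N$, with a relation $\xrightarrow{a}$ for each $a\in\mathtt B$, together with a non-empty set $U$ of states. A *pointed* map also has a designated state $u\in U$. We write $U|^\sigma$ for the set of states reachable from $U$ along $\sigma\in\mathtt B^*$.

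**Definition 2.1 (Unfolding).** A *history* is a path $h=s_0a_1s_1\cdots a_ns_n$ with $s_0\in U$. Its *action word* is $\mathrm{act}(h)=a_1\cdots a_n$. The *unfolding* of $\mathcal M$ has the histories as points. A history carries the valuation of its last state, and its $a$-successors are its extensions by one $a$-step. We put $h\sim h'$ iff $\mathrm{act}(h)=\mathrm{act}(h')$.

**Definition 2.2 (Languages).** EPDL is given by

$$\phi::=\top\mid p\mid\neg\phi\mid\phi\wedge\phi\mid[\pi]\phi\mid K\phi,\qquad \pi::=a\mid{?\phi}\mid\pi;\pi\mid\pi+\pi\mid\pi^* .$$

EPDL$^c$ adds the converse $\breve a$ of each action as a program. The epistemic μ-calculus $L^K_\mu$ is the modal μ-calculus with the modalities $[a]$ and $K$. All three are interpreted on the unfolding in the usual way, with $K$ the box of $\sim$. We write $\mathcal M,u\vDash\phi$ if $\phi$ holds at the history $u$.

The function sending $h$ to the pair of $U|^{\mathrm{act}(h)}$ and the last state of $h$ is a bounded morphism into the two-dimensional model of [14, Section 4.2]. So our semantics agrees with theirs on EPDL. It also follows that, for fixed $\mathcal N$:

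> **(F)** The truth of an $L^K_\mu$-sentence at $h$ depends only on $U|^{\mathrm{act}(h)}$ and the last state of $h$.

The standard translation of PDL embeds EPDL in $L^K_\mu$.

### 2.2 Success criteria

Fix a finite set $P$ of proposition letters and a goal letter $g\notin P$. Let $\Sigma=2^P$. Trees are taken up to bisimulation:

$$T_0=\Sigma,\qquad T_{n+1}=\Sigma\times2^{T_n}.$$

The *children* of $(v,X)$ are the members of $X$, and $(v,\emptyset)$ is a *dead end*. A *branch of length $j$* of $t$ is a sequence $t=x_0,x_1,\dots,x_j$ in which each term is a child of the previous one. Branches need not be maximal. A tree in $T_n$ is *complete* if it has a branch of length $n$.

Let $v(s)\in\Sigma$ be the set of letters of $P$ true at $s$. The *execution tree* of an action sequence from $s$ is defined by

$$\mathrm{tr}(s,\epsilon)=v(s),\qquad \mathrm{tr}(s,a\sigma)=\big(v(s),\{\mathrm{tr}(s',\sigma)\mid s\xrightarrow{a}s'\}\big).$$

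To let criteria refer to actions, we partition $\mathtt B$ into a set $\Lambda$ of *sorts*. We write $\bar\sigma\in\Lambda^*$ for the sequence of sorts of $\sigma$.

**Definition 2.3 (Criterion).** A *criterion* $L$ assigns to each $\kappa\in\Lambda^*$ a set $L_\kappa$ of complete trees in $T_{|\kappa|}$. A sequence $\sigma$ is *admissible* on $\mathcal M$ if $\mathrm{tr}(u,\sigma)\in L_{\bar\sigma}$ for all $u\in U$. It is an *$L$-plan for $\phi$* if, in addition, $\phi$ holds at every history with action word $\sigma$. A formula *defines $L$-planning* if it holds in exactly those pointed maps that have an $L$-plan for $g$.

Completeness is a minimal executability requirement: from each initial state, some execution reaches the end of the plan.

**Example 1.** Let $\sigma=a_1\cdots a_n$.

- The *strong* criterion accepts the trees without dead ends. Then $\sigma$ is a plan for $\phi$ iff $K(\!|a_1|\!)\cdots(\!|a_n|\!)\phi$ holds. This is the notion of [14].
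- The *loose* criterion accepts all complete trees. Then $\sigma$ is a plan for $\phi$ iff $K(\!|a_1;\dots;a_n|\!)\phi$ holds.
- The *weak* criterion accepts the trees with a $p$-node at depth $n$. Then $\sigma$ is admissible iff $K\langle a_1;\dots;a_n\rangle p$ holds.
- A *trajectory constraint* is a language $C\subseteq\Sigma(\Lambda\Sigma)^*$. The criterion $L^C$ accepts a tree over $\kappa$ if it has no dead ends and, for every branch of length $n$ with labels $v_0,\dots,v_n$, the *trace* $v_0\kappa_1v_1\cdots\kappa_nv_n$ is in $C$.

**Definition 2.4 (Regularity).** $L$ is *regular* if there are a finite set $Q$ of *values*, functions $\delta_0:\Sigma\to Q$ and $\delta:\Sigma\times\Lambda\times2^Q\to Q$, and a set $F\subseteq Q$ such that $L_\kappa$ consists of the complete trees $t$ with $\mathrm{val}_\kappa(t)\in F$. Here

$$\mathrm{val}_\epsilon(v)=\delta_0(v),\qquad\mathrm{val}_{\lambda\kappa}(v,X)=\delta\big(v,\lambda,\{\mathrm{val}_\kappa(x)\mid x\in X\}\big).$$

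By a product construction, we always assume that the value of a tree determines its root label and whether it is complete, and that only complete trees have values in $F$.

The first three criteria of Example 1 are regular. So is $L^C$ for regular $C$. The value records whether there is a dead end, and which states a right-to-left automaton for $C$ reaches on the traces.

Our lower bounds use the following assumption. The upper bounds do not need it.

> **(Twins)** Every sort contains at least $b$ actions, where $b\geq2$.

Actions of one sort may have unrelated effects in a map. The assumption only says that the criterion does not distinguish their names. A criterion that ignores action names has one sort, and then $b=|\mathtt B|$.

### 2.3 Local and pathwise criteria

The *$m$-window* $x{\restriction}m$ is $x$ cut off at depth $m$:

$$v{\restriction}m=v,\qquad(v,X){\restriction}0=v,\qquad(v,X){\restriction}(m+1)=(v,X{\restriction}m),$$

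where $X{\restriction}m=\{x{\restriction}m\mid x\in X\}$. Thus $\mathrm{tr}(s,\sigma){\restriction}m$ is the execution tree of the first $\min(m,|\sigma|)$ actions of $\sigma$.

**Definition 2.5.** $L$ is *$m$-local* if the following holds for all $\kappa$ and $t\in T_{|\kappa|}$:

> If for every branch $x_0,\dots,x_j$ of $t$ some tree in $L_\kappa$ has a branch $z_0,\dots,z_j$ with $z_j{\restriction}m=x_j{\restriction}m$, then $t\in L_\kappa$.

$L$ is *$m$-pathwise* if the same holds with the requirement that $z_l{\restriction}m=x_l{\restriction}m$ for all $l\le j$. It is *local*, or *pathwise*, if it is so for some $m$.

Every local criterion is pathwise. The two notions adapt strictly locally testable languages [12] and path-closed tree languages [4] to our setting.

Windows are modally definable. For $w\in T_{|\rho|}$ let $\chi(w,\rho)$ be the following formula, where $\chi(v,\epsilon)$ is the conjunction of literals describing $v$:

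$$\chi((v,X),a\rho)=\chi(v,\epsilon)\wedge\bigwedge_{x\in X}\langle a\rangle\chi(x,\rho)\wedge[a]\bigvee_{x\in X}\chi(x,\rho).$$

It holds at $s$ iff $\mathrm{tr}(s,\rho)=w$.

Fix $m$, and let $|\kappa|=n$. The *record* of a branch $x_0,\dots,x_j$ over $\kappa$ is the word $w_0\kappa_1w_1\cdots\kappa_nw_n$, where $w_l=x_l{\restriction}m$ for $l\le j$ and $w_l$ is a blank for $l>j$. Let $W_{\kappa,j}$ be the set of $m$-windows occurring at depth $j$ in trees of $L_\kappa$.

**Lemma 2.1.** *If $L$ is regular, then so are the following word languages:*

1. *the set of records over $\kappa$ of branches of trees in $L_\kappa$, for all $\kappa$;*
2. *the set of words $W_{\kappa,0}\kappa_1W_{\kappa,1}\cdots\kappa_nW_{\kappa,n}$, for all $\kappa$.*

**Proof.** The $m$-window of a tree is determined by its label and the $m$-windows of its children. So we may assume that values determine $m$-windows. Let $R_l$ be the set of values of trees over $\kappa_{l+1}\cdots\kappa_n$. Then

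$$R_n=\delta_0[\Sigma],\qquad R_{l-1}=\{\delta(v,\kappa_l,E)\mid v\in\Sigma,\ E\subseteq R_l\}.$$

A sequence $q_0,\dots,q_j$ is the sequence of values on a branch of a tree in $L_\kappa$ iff $q_0\in F$, $q_j\in R_j$, and for $1\le l\le j$ we have $q_{l-1}=\delta(v,\kappa_l,E\cup\{q_l\})$ for some $v$ and some $E\subseteq R_l$. An automaton reading from the right can compute the $R_l$ and guess the $q_l$. This proves (1).

The statement $w\in W_{\kappa,j}$ says that some word of (1) over $\kappa$ has $w_j=w$. It is therefore expressible in monadic second-order logic (MSO) over words, which gives (2). ∎

## 3 Plan existence in EPDL

### 3.1 Guarded programs

Call a program *guarded* if all its tests have the form $?K\psi$, where $\psi$ is built from letters, Boolean connectives and the modalities $[a]$. The program in $\theta_{\mathtt B,\phi}$ is guarded.

**Proposition 3.1.** *If $L$ is regular and local, there is a guarded program $\pi_L$ such that, for every $\phi$, $\mathcal M,u\vDash\langle\pi_L\rangle K\phi$ iff $\mathcal M$ has an $L$-plan for $\phi$.*

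**Proof.** Let $L$ be $m$-local. For $\sigma=a_1\cdots a_n$ put $\rho_j=a_{j+1}\cdots a_{\min(j+m,n)}$ and

$$\psi_j=\bigvee_{w\in W_{\bar\sigma,j}}\chi(w,\rho_j),\qquad\omega_\sigma={?K\psi_0};a_1;{?K\psi_1};\dots;a_n;{?K\psi_n}.$$

The set of all $\omega_\sigma$ is a regular language over a finite alphabet of actions and tests. Indeed, an automaton can guess the word of Lemma 2.1(2) while holding a guess of the next $m$ actions. Let $\pi_L$ be a regular expression for this set, using $?K\top$ for the empty word and $?K\bot$ for the empty language.

The $j$-th test succeeds iff, for all $u'\in U$, all $m$-windows at depth $j$ of $\mathrm{tr}(u',\sigma)$ lie in $W_{\bar\sigma,j}$. By locality, all tests succeed iff $\sigma$ is admissible. In that case $\mathrm{tr}(u,\sigma)$ is complete, so $\omega_\sigma$ has an execution from $u$. At its end, $K\phi$ says that $\phi$ holds at all histories with action word $\sigma$. ∎

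### 3.2 Conflicts

A *context of depth $i$* for $T_n$ is a sequence $c=(v_0,X_0)\cdots(v_{i-1},X_{i-1})$ with $v_l\in\Sigma$ and $X_l\subseteq T_{n-l-1}$. The members of the $X_l$ are its *side trees*. For $x\in T_{n-i}$ define $c[x]\in T_n$ by

$$\epsilon[x]=x,\qquad\big(c\,(v,X)\big)[x]=c[(v,X\cup\{x\})].$$

A tree $x$ occurs at depth $i$ of $t$ iff $t=c[x]$ for some context $c$ of depth $i$.

**Definition 3.1 (Conflict).** A *$k$-conflict* of $L$ consists of $\kappa\in\Lambda^n$, contexts $c,d$ of the same depth $i$, and $x,y\in T_{n-i}$ such that

$$x{\restriction}k=y{\restriction}k,\qquad c[x]\in L_\kappa,\qquad d[y]\in L_\kappa,\qquad c[y]\notin L_\kappa .$$

Here $i\ge1$ because $c\neq d$, and $i+k<n$ because $x\ne y$. A $k$-conflict is also a $k'$-conflict for every $k'\le k$.

**Lemma 3.1.** *$L$ is local iff, for some $k$, it has no $k$-conflict.*

**Proof.** Given a $k$-conflict, every $k$-window of $c[y]$ occurs at the same depth in $d[y]$ or in $c[x]$, according to whether its top node lies in $y$. So $L$ is not $k$-local.

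Now suppose there is no $k$-conflict. We show that $L$ is $(k+1)$-local. Fix $\kappa\in\Lambda^n$, and call a tree *usable at depth $j$* if it occurs at depth $j$ of a tree in $L_\kappa$. Let $t$ satisfy the hypothesis of Definition 2.5 with $m=k+1$. We prove by downward induction on $j$ that every $x$ occurring at depth $j$ of $t$ is usable at depth $j$. For $j=0$ this says that $t\in L_\kappa$.

For $j=n$, the tree $x$ equals its window, so it is usable. Let $j<n$ and $x=(v,X)$. By hypothesis there are a context $e$ of depth $j$ and a set $Z$ with $e[(v,Z)]\in L_\kappa$ and $Z{\restriction}k=X{\restriction}k$. Call a set $Y$ *good* if $e[(v,Y)]\in L_\kappa$. The members of $X$ are usable by the induction hypothesis. So the absence of $k$-conflicts gives:

> If $Y\cup\{z\}$ is good, $x'\in X$ and $x'{\restriction}k=z{\restriction}k$, then $Y\cup\{x'\}$ is good.

Start from $Z$. Taking $Y$ to be the current set, we can add the members of $X$ one at a time. Then, taking $Y$ to be the current set without $z$, we can delete each $z\in Z\setminus X$. Hence $X$ is good and $x$ is usable. ∎

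### 3.3 Lower bound

We first build a model in which many plans have independently chosen outcomes. It will be used again in Section 4.

Assume (Twins). Let $\kappa\in\Lambda^n$, $i\geq1$ and $i+k\le n$. For $1\le j\le n$ choose a set $B_j$ of actions of sort $\kappa_j$, of size $b$ if $i<j\le i+k$ and of size $1$ otherwise. Put

$$\Pi=B_1B_2\cdots B_n,\qquad\text{so that }|\Pi|=b^k.$$

For a prefix $\rho$ of a member of $\Pi$, let $\Pi_\rho$ be the set of members of $\Pi$ extending $\rho$.

**Definition 3.2 (Base model).** The states of *level $j$* are the pairs $(\rho,f)$, where $\rho$ is such a prefix of length $j$ and $f:\Pi_\rho\to T_{n-j}$ is a function whose values all have the same $\max(0,i+k-j)$-window. The state carries the common root label of these values, and also $g$ if $j=n$. We put $(\rho,f)\xrightarrow{a}(\rho a,f')$ iff $f'(\sigma)$ is a child of $f(\sigma)$ for all $\sigma\in\Pi_{\rho a}$.

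**Lemma 3.2.** *If $\rho\tau\in\Pi$, then $\mathrm{tr}((\rho,f),\tau)=f(\rho\tau)$.*

**Proof.** We use downward induction on $j=|\rho|$. The case $j=n$ is clear. Let $\tau=a\tau'$. By the induction hypothesis, the execution tree of $\tau'$ from an $a$-successor $(\rho a,f')$ is $f'(\rho\tau)$, which is a child of $f(\rho\tau)$.

Conversely, let $x$ be a child of $f(\rho\tau)$. We need a successor with $f'(\rho\tau)=x$. If $j\ge i+k$, then $\Pi_{\rho a}=\{\rho\tau\}$ and this equation defines one. If $j<i+k$, all values of $f$ have the same $(i+k-j)$-window. So each of them has a child with the same $(i+k-j-1)$-window as $x$, and we take these children as the other values of $f'$. ∎

At levels $j\le i$ the prefix $\rho$ is unique, so we identify a state with its function. We write $\hat z$ for the constant function with value $z$.

Let $c=(v_0,X_0)\cdots(v_{j-1},X_{j-1})$ have depth $j\le i$, and let $s$ be a state of level $j$. To *attach $c$ to $s$*, add fresh states $o_0,\dots,o_{j-1}$ and put $o_j=s$. For $l<j$, the state $o_l$ has level $l$ and label $v_l$. Its successors, under the action in $B_{l+1}$, are $o_{l+1}$ and the states $\hat z$ for $z\in X_l$. We call $o_0,\dots,o_j$ the *spine* and write $c\langle s\rangle$ for $o_0$. For $\rho\tau\in\Pi$ with $|\rho|=j$,

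$$\mathrm{tr}(c\langle s\rangle,\rho\tau)=c[\mathrm{tr}(s,\tau)].$$

The resulting models are finite and acyclic. If $U$ consists of states of level $0$, the $L$-plans for $g$ are exactly the admissible members of $\Pi$.

Next we need a standard property of the μ-calculus; see [1] for related decomposition theorems. Let $\theta$ be a sentence in negation normal form, and let $\mathrm{cl}(\theta)$ be its Fischer–Ladner closure. The *type* of a point is the set of members of $\mathrm{cl}(\theta)$ true there.

**Lemma 3.3.** *Let $Z$ relate the points of two unfoldings. Suppose that each pair in $Z$ either has equal types, or agrees on letters and satisfies the back and forth conditions with respect to $Z$ for all $\xrightarrow{a}$ and for $\sim$. Then every pair in $Z$ has equal types.*

**Proof.** We use the evaluation game with positions $(h,\psi)$, where $\psi\in\mathrm{cl}(\theta)$ (see [2, 13]). The verifier wins from $(h,\psi)$ iff $\psi$ holds at $h$. The winner of an infinite play depends only on its sequence of formulas, and not on any finite prefix.

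Let $hZh'$ and let $\psi$ hold at $h$. From $(h',\psi)$, the verifier copies a winning strategy from $(h,\psi)$ along $Z$. If a pair with equal types is reached, the current formula is true at both points, and she switches to a winning strategy for it. Otherwise the two plays have the same formulas and the same winner. So $\psi$ holds at $h'$. The converse is symmetric. ∎

**Proposition 3.2.** *Assume (Twins), and let $L$ be any criterion with a $k$-conflict. If $\theta\in L_\mu^K$ defines $L$-planning on finite acyclic maps, then $|\mathrm{cl}(\theta)|\ge b^k$.*

**Proof.** Suppose $|\mathrm{cl}(\theta)|<b^k$. Take the base model for the parameters $\kappa,i,k$ of the conflict. Let $H$ be the set of all functions $f:\Pi\to\{x,y\}$. These are states of level $i$, since $x{\restriction}k=y{\restriction}k$. Attach both $c$ and $d$ to every $f\in H$, and call the result $\mathcal N$. For $\sigma\in\Pi$ put

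$$U_\sigma=\{c\langle f\rangle\mid f(\sigma)=x\}\cup\{d\langle f\rangle\mid f(\sigma)=y\}.$$

After $i$ steps from $U_\sigma$, the uncertainty set $\Gamma$ consists of $H$ and the states of level $i$ reachable from the $\hat z$, for side trees $z$ of $c$ and $d$. In particular, $\Gamma$ does not depend on $\sigma$. By (F), each $f\in H$ has a well-defined type relative to $\Gamma$.

Since $|H|=2^{b^k}$, two distinct $f,f'\in H$ have the same type. Exchanging them if necessary, choose $\sigma$ with $f(\sigma)=x$ and $f'(\sigma)=y$. Let

$$\mathcal M=\langle\mathcal N,U_\sigma\rangle,\qquad\mathcal M'=\langle\mathcal N,U_\sigma\cup\{c\langle f'\rangle\}\rangle .$$

On $\mathcal M$, the execution trees of $\sigma$ are $c[x]$ and $d[y]$, so $\sigma$ is a plan. On $\mathcal M'$ there is no plan. The sequence $\sigma$ yields $c[y]$ from $c\langle f'\rangle$. Any other $\tau\in\Pi$ yields $c[y]$ from $c\langle f''\rangle$, where $f''(\sigma)=x$ and $f''(\tau)=y$.

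Define $Z$ on histories of length at most $i$ as follows. Relate each such history of $\mathcal M$ to itself in $\mathcal M'$. Also relate a history from $c\langle f\rangle$ to a history from $c\langle f'\rangle$ if they follow their spines for the same number of steps and afterwards pass through the same states.

Related histories of length $i$ have equal types. Indeed, both uncertainty sets are $\Gamma$, and the last states are either equal or are $f$ and $f'$. Shorter related histories agree on letters and satisfy the back and forth conditions for actions by construction. They also satisfy them for $\sim$, because every history of length at most $i$ in either map is related to one with the same action word in the other.

By Lemma 3.3, $\theta$ has the same truth value at $c\langle f\rangle$ in $\mathcal M$ and $\mathcal M'$. This is a contradiction. ∎

We obtain the first characterization.

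**Theorem 3.1.** *Assume (Twins). For a regular criterion $L$, the following are equivalent:*

1. *$L$ is local.*
2. *There is a guarded program $\pi$ such that, for every $\phi$, $\langle\pi\rangle K\phi$ expresses the existence of an $L$-plan for $\phi$.*
3. *An EPDL formula defines $L$-planning.*
4. *An $L^K_\mu$-sentence defines $L$-planning on finite acyclic maps.*

**Proof.** Proposition 3.1 gives (1)⇒(2), and (2)⇒(3)⇒(4) is immediate. If $\theta$ witnesses (4), then by Proposition 3.2 there is no $k$-conflict once $b^k>|\mathrm{cl}(\theta)|$. So (1) holds by Lemma 3.1. ∎

The implication (4)⇒(1) does not use regularity.

## 4 An extension with converse actions

Proposition 3.2 exploits the fact that a formula forgets how a state was reached. Converse actions remove this weakness, and we now determine how much is gained.

### 4.1 Checking branches backwards

**Proposition 4.1.** *If $L$ is regular and pathwise, there is an EPDL$^c$ formula $\alpha_L$ that holds at a history $h$ iff $\mathrm{act}(h)$ is admissible. Consequently $\langle\mathtt B^*\rangle(\alpha_L\wedge K\phi)$ expresses the existence of an $L$-plan for $\phi$.*

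**Proof.** Let $L$ be $m$-pathwise. Take a complete deterministic automaton that reads words from the right and accepts the language of Lemma 2.1(1).

Let $\sigma=a_1\cdots a_n$, with $\rho_l$ as in Proposition 3.1. The branches of the trees $\mathrm{tr}(u,\sigma)$, for $u\in U$, are given by the histories $s_0a_1\cdots a_js_j$ with $j\le n$. The record of such a branch has $w_l=\mathrm{tr}(s_l,\rho_l)$ for $l\le j$. Since $L$ is $m$-pathwise, $\sigma$ is admissible iff the automaton accepts all these records.

We search for a rejected record using a finite memory $(q,\rho)$, where $q$ is a state of the automaton and $|\rho|\le m$. The initial memory consists of the initial state and $\epsilon$. There are three kinds of moves.

- A *blank move* executes $\breve a$. It feeds a blank and then $\bar a$ to the automaton.
- A *reading move* executes $?\chi(w,\rho);\breve a$ for some $w\in T_{|\rho|}$. It feeds $w$ and then $\bar a$ to the automaton.
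- A *final move* executes $?(\chi(w,\rho)\wedge\bigwedge_a[\breve a]\bot)$ for some $w$ that takes $q$ to a rejecting state.

Blank and reading moves replace $\rho$ by the first $\min(m,|\rho|+1)$ actions of $a\rho$.

For each memory $z$, Kleene's theorem gives a program $\pi_z$ for the sequences of blank moves from the initial memory to $z$. It also gives a program $\pi'_z$ for the sequences of reading moves from $z$ followed by a final move. Put

$$\alpha_L=\bigwedge_z[\pi_z]K[\pi'_z]\bot .$$

At a history with action word $\sigma$, the programs $\pi_z$ go back to an arbitrary time $j$. Then $K$ ranges over all histories with action word $a_1\cdots a_j$. From such a history, $\pi'_z$ is executable iff its record is rejected. This proves the first claim. The second follows because an admissible sequence has an execution from every $u\in U$. ∎

### 4.2 Forks

**Definition 4.1 (Fork).** A *$k$-fork* of $L$ consists of $\kappa\in\Lambda^n$, a context $e$ of depth $i-1$ with $1\le i\le n$, a label $v$, and sets $X_0,X_1,Y_0,Y_1\subseteq T_{n-i}$ such that

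$$X_0{\restriction}k=X_1{\restriction}k,\qquad Y_0{\restriction}k=Y_1{\restriction}k,\qquad t_{00},t_{11}\in L_\kappa,\qquad t_{01}\notin L_\kappa,$$

where $t_{jl}=e[(v,X_j\cup Y_l)]$.

Since $Y_0\ne Y_1$, we have $i+k<n$. A $k$-fork is also a $k'$-fork for every $k'\le k$.

**Lemma 4.1.** *$L$ is pathwise iff, for some $k$, it has no $k$-fork.*

**Proof.** Given a $k$-fork, a branch of $t_{01}$ that enters $Y_1$ has the same $k$-windows as a branch of $t_{11}$. Every other branch has the same $k$-windows as a branch of $t_{00}$. So $L$ is not $k$-pathwise.

Now suppose there is no $k$-fork, and fix $\kappa\in\Lambda^n$. We prove the following by downward induction on the depth $j$ of the context $e$.

> Let $x\in T_{n-j}$. If every branch of $x$ has the same $(k+1)$-windows as a branch of some $z$ with $e[z]\in L_\kappa$, then $e[x]\in L_\kappa$.

For $j=0$ this says that $L$ is $(k+1)$-pathwise. For $j=n$ it is trivial.

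Let $j<n$ and $x=(v,X)$. Call a set $Z$ *good* if $e[(v,Z)]\in L_\kappa$ and $Z{\restriction}k=X{\restriction}k$. The branch of length $0$ shows that a good set exists. The absence of $k$-forks has two consequences.

(a) *If $Z$ and $Z'$ are good and $z'\in Z'$, then $Z\cup\{z'\}$ is good.* Choose $z\in Z$ with the same $k$-window as $z'$, and take $X_0=Z$, $X_1=Z'$, $Y_0=\{z\}$, $Y_1=\{z'\}$.

(b) *If $Z\supseteq X$ is good, then $X$ is good.* Take $X_0=Y_1=X$ and $X_1=Y_0=Z$.

Let $Z$ be good and $x'\in X$, and put $e'=e\,(v,Z)$. Take any branch of $x'$ and prefix it with $x$. By hypothesis, the result has the same $(k+1)$-windows as a branch $(v,Z'),z',\dots$ with $e[(v,Z')]\in L_\kappa$. Then $Z'$ is good, so $e'[z']\in L_\kappa$ by (a). Thus the induction hypothesis applies to $e'$ and $x'$, and shows that $Z\cup\{x'\}$ is good.

Repeating this step, we find that $Z\cup X$ is good. By (b), so is $X$. ∎

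### 4.3 Lower bound

The argument of Section 3.3 no longer works, because (F) fails. What the agent knows at a later time may now depend on the whole initial set. So adding one initial state can change the very types used to choose it. We deal with this by fixing the agent's knowledge one nesting level at a time, giving up boundedly many plans at each stage.

Assume (Twins). Fix a $k$-fork, and take two disjoint copies of the base model for its parameters $\kappa,i,k$. For $\sigma\in\Pi$, let $A_\sigma$ be the set of level-$i$ states $f$ of the first copy with

$$f(\sigma)\in X_1\quad\text{and}\quad f(\sigma')\in X_0\ \text{ for all }\sigma'\ne\sigma .$$

Define $A'_\sigma$ in the second copy in the same way from $Y_1$ and $Y_0$. Since $X_0{\restriction}k=X_1{\restriction}k$, the set $\{f(\sigma')\mid f\in A_\sigma\}$ is all of $X_1$ if $\sigma'=\sigma$, and all of $X_0$ otherwise. The same holds for $A'_\sigma$ with $Y_1$ and $Y_0$.

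For $\sigma,\tau\in\Pi$, add a fresh state $s_{\sigma\tau}$ of level $i-1$ with label $v$. Its successors, under the action in $B_i$, are the members of $A_\sigma\cup A'_\tau$. Attach $e$ to it, using the first copy for side trees, and put $r(\sigma,\tau)=e\langle s_{\sigma\tau}\rangle$. Call the resulting model $\mathcal N$. By Lemma 3.2,

$$\mathrm{tr}(r(\sigma,\tau),\sigma')=\begin{cases}t_{00}&\text{if }\sigma'\notin\{\sigma,\tau\},\\ t_{11}&\text{if }\sigma'=\sigma=\tau,\\ t_{01}&\text{if }\sigma'=\tau\ne\sigma.\end{cases}\tag{1}$$

So the *diagonal* states $r(\sigma,\sigma)$ rule out no member of $\Pi$. For $\sigma\neq\tau$, the state $r(\sigma,\tau)$ rules out $\tau$, possibly $\sigma$, and no other.

Fix $\theta\in$ EPDL$^c$. Subformulas and $K$-depth are counted through tests. Let $\psi$ be a subformula of $\theta$. If its maximal subformulas of the form $K\psi'$ are read as atoms, it becomes a formula of PDL with converse. It is therefore equivalent to an MSO formula $\psi^\circ$ with one free variable.

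An *environment* $G$ assigns to each action word a set of these atoms. Let $\mathcal H(\sigma,\tau,G)$ be the tree of histories starting at $r(\sigma,\tau)$, with each $h$ additionally labelled by $G(\mathrm{act}(h))$.

**Lemma 4.2.** *There is a number $J$, depending only on $\theta$ and $\mathtt B$, with the following property. For each environment $G$ there is an equivalence $\approx_G$ on $\Pi$ with at most $J$ classes such that, if $\sigma\approx_G\tau$, every node of $\mathcal H(\sigma,\tau,G)$ satisfies the same formulas $\psi^\circ$ as some node with the same action word in $\mathcal H(\sigma,\sigma,G)$ or $\mathcal H(\tau,\tau,G)$.*

**Proof.** Let $\nu$ bound the quantifier ranks of the $\psi^\circ$. The tree $\mathcal H(\sigma,\tau,G)$ has three parts. The histories that pass through $s_{\sigma\tau}$ into $A_\sigma$ form a labelled forest $\mathcal F_\sigma$. Those that pass through $s_{\sigma\tau}$ into $A'_\tau$ form a labelled forest $\mathcal F'_\tau$. The remaining histories form the *trunk*. Up to isomorphism, $\mathcal F_\sigma$ does not depend on $\tau$, $\mathcal F'_\tau$ does not depend on $\sigma$, and the trunk depends on neither.

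Mark the roots of the forests, and ignore letters not in $\theta$. Put $\sigma\approx_G\tau$ iff $\mathcal F_\sigma$ and $\mathcal F_\tau$ satisfy the same MSO sentences of rank at most $\nu$, and so do $\mathcal F'_\sigma$ and $\mathcal F'_\tau$. The number of classes is bounded in terms of $\nu$ and the signature [11, Chapter 7].

Replacing one of the two forests by an equivalent one preserves formulas of rank at most $\nu$ at every node outside it. To see this, let Duplicator play the MSO Ehrenfeucht–Fraïssé game by the identity outside the forest and by her winning strategy inside it.

Let $\sigma\approx_G\tau$. For a node in the trunk or in $\mathcal F_\sigma$, replace $\mathcal F'_\tau$ by $\mathcal F'_\sigma$. For a node in $\mathcal F'_\tau$, replace $\mathcal F_\sigma$ by $\mathcal F_\tau$. ∎

**Proposition 4.2.** *Assume (Twins). For every $\theta\in$ EPDL$^c$ there is a $k$ such that, for every criterion $L$ with a $k$-fork, $\theta$ does not define $L$-planning on finite acyclic maps.*

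**Proof.** Let $D$ be the $K$-depth of $\theta$. Choose $k$ with $b^k>2J^D$, and build $\mathcal N$ from a $k$-fork.

For a set $U$ of states $r(\sigma,\tau)$, let $G^j_U(\rho)$ be the set of subformulas $K\psi$ of $\theta$ of $K$-depth at most $j$ such that $\psi$ holds at all histories of $\langle\mathcal N,U\rangle$ with action word $\rho$. If $\psi$ has $K$-depth at most $j$ and $h$ starts at $r(\sigma,\tau)\in U$, then

$$\psi\text{ holds at }h\text{ in }\langle\mathcal N,U\rangle\iff\psi^\circ\text{ holds at }h\text{ in }\mathcal H(\sigma,\tau,G_U^j).\tag{2}$$

We define sets $U_0\subseteq\dots\subseteq U_D$ and equivalences ${\approx_0}\supseteq\dots\supseteq{\approx_D}$ on $\Pi$. Write $G_j$ for $G^j_{U_j}$. Call $\tau$ *isolated at stage $j$* if its $\approx_j$-class is $\{\tau\}$.

- $U_0$ is the set of diagonal states, and $\approx_0$ has one class.
- $\approx_{j+1}$ is the intersection of $\approx_j$ and $\approx_{G_j}$.
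- $U_{j+1}$ extends $U_j$ as follows. For each $\tau$ isolated at stage $j+1$ but not at stage $j$, add one state $r(\sigma,\tau)$ with $\sigma\approx_j\tau$ and $\sigma\ne\tau$.

A *$j$-extension* is a set $U\supseteq U_j$ in which every state outside $U_j$ has the form $r(\sigma,\tau)$ with $\sigma\approx_j\tau$.

**Claim.** *If $U$ is a $j$-extension, then $G^j_U=G_j$.*

For $j=0$ both sides assign the empty set to every word. Let $U$ be a $(j+1)$-extension. Both $U$ and $U_{j+1}$ are $j$-extensions, so by induction $G^j_U=G^j_{U_{j+1}}=G_j$.

Let $K\psi$ have depth at most $j+1$. By (2), $\psi$ is evaluated under $G_j$ in both maps. In particular, it has the same truth value in both at every history from $U_{j+1}$. Any other history from $U$ starts at some $r(\sigma,\tau)$ with $\sigma\approx_{G_j}\tau$. By Lemma 4.2, it agrees on $\psi$ with a history from a diagonal state that has the same action word. So, for each action word, $\psi$ holds at all histories from $U$ iff it holds at all histories from $U_{j+1}$. This proves the claim.

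Now let

$$\mathcal M=\langle\mathcal N,U_D\rangle,\qquad\mathcal M'=\langle\mathcal N,\ U_D\cup\{r(\sigma,\tau)\mid\sigma\approx_D\tau\}\rangle .$$

By the claim and (2), $\theta$ has the same truth value in $\mathcal M$ and $\mathcal M'$ at each diagonal state.

The map $\mathcal M$ has a plan. Since $\approx_D$ has at most $J^D$ classes, at most $J^D$ sequences ever become isolated. So $U_D$ has at most $J^D$ non-diagonal states. By (1), they rule out at most $2J^D<|\Pi|$ members of $\Pi$.

The map $\mathcal M'$ has no plan. Let $\tau\in\Pi$. It is not isolated at stage $0$. If it is isolated at stage $D$, a state $r(\sigma,\tau)$ with $\sigma\ne\tau$ was added when it first became isolated. Otherwise such a state is added in the definition of $\mathcal M'$. In both cases $\tau$ is not admissible, by (1). ∎

**Theorem 4.1.** *Assume (Twins). For a regular criterion $L$, the following are equivalent:*

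1. *$L$ is pathwise.*
2. *There is an EPDL$^c$ formula $\alpha$ such that, for every $\phi$, $\langle\mathtt B^*\rangle(\alpha\wedge K\phi)$ expresses the existence of an $L$-plan for $\phi$.*
3. *An EPDL$^c$ formula defines $L$-planning on finite acyclic maps.*

**Proof.** Proposition 4.1 gives (1)⇒(2), and (2)⇒(3) is immediate. Proposition 4.2 and Lemma 4.1 give (3)⇒(1), again without regularity. ∎

We can now answer two of the questions from the introduction.

**Corollary 4.1.** *Let $|\mathtt B|\ge2$. Neither of the following is expressible in $L^K_\mu$ or in EPDL$^c$, even on finite acyclic maps:*

- *there is $a_1\cdots a_n\in\mathtt B^*$ such that $K(\!|a_1;\dots;a_n|\!)g$ holds;*
- *there is $a_1\cdots a_n\in\mathtt B^*$ such that $K\langle a_1;\dots;a_n\rangle p$ holds.*

**Proof.** Use one sort and $P=\{p\}$, and fix $k$. Let $x\in T_{k+1}$ be the complete path with $p$ at its last node only. Let $y\in T_{k+1}$ be a path without $p$. For the loose criterion, let $y$ stop in a dead end at depth $k$. For the weak criterion, let $y$ be complete.

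In both cases $x{\restriction}k=y{\restriction}k$, the trees $(\emptyset,\{x\})$ and $(\emptyset,\{x,y\})$ are accepted, and $(\emptyset,\{y\})$ is rejected. So $c=(\emptyset,\emptyset)$ and $d=(\emptyset,\{x\})$ give a $k$-conflict. The empty context with $X_0=Y_1=\{y\}$ and $X_1=Y_0=\{x\}$ gives a $k$-fork. Apply Propositions 3.2 and 4.2.

The second statement does not mention $g$. However, in the maps built in those proofs, every reachable $p$-state lies at the last level. So there every weakly admissible sequence is a plan for $g$, and the same maps serve. ∎

## 5 Deciding expressibility

### 5.1 Regular criteria

**Theorem 5.1.** *Given a regular criterion as in Definition 2.4, it is decidable whether it is local and whether it is pathwise. Hence, under (Twins), definability of $L$-planning is decidable for each of EPDL, $L^K_\mu$ and EPDL$^c$.*

**Proof.** We build a finite automaton that reads $\alpha\#\beta\#\gamma$ from the right. It accepts iff there is a $|\beta|$-conflict with $\kappa=\alpha\beta\gamma$ and $i=|\alpha|$. Throughout, it maintains the set $R$ of values of trees over the suffix read so far, as in Lemma 2.1.

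While reading $\beta$, it also maintains a set $\Delta\subseteq Q^2$. After $j$ letters of $\beta$, this is the set of value pairs of two trees with equal $j$-windows. Initially $\Delta$ consists of the pairs in $R^2$ with equal root labels. On reading $\lambda$, it becomes

$$\{(\delta(v,\lambda,E_0),\ \delta(v,\lambda,E_1))\mid v\in\Sigma,\ E\subseteq\Delta\},$$

where $E_0$ and $E_1$ are the two projections of $E$. This is correct because two sets of trees have the same $j$-windows iff they are the projections of a set of pairs with equal $j$-windows.

While reading $\alpha$, it maintains the set of possible value triples of $(c[x],c[y],d[y])$. It starts with the triples $(q,q',q')$ for $(q,q')\in\Delta$. On reading $\lambda$, a triple $(q_1,q_2,q_3)$ produces all triples

$$\big(\delta(v,\lambda,S\cup\{q_1\}),\ \delta(v,\lambda,S\cup\{q_2\}),\ \delta(v',\lambda,S'\cup\{q_3\})\big)$$

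with $v,v'\in\Sigma$ and $S,S'\subseteq R$. It accepts if some final triple lies in $F\times(Q\setminus F)\times F$.

For forks, we require $\alpha\ne\epsilon$ and track the values of $(t_{00},t_{01},t_{11})$. The first letter $\lambda$ read from $\alpha$ produces the triples

$$\big(\delta(v,\lambda,E_0\cup E'_0),\ \delta(v,\lambda,E_0\cup E'_1),\ \delta(v,\lambda,E_1\cup E'_1)\big)$$

with $v\in\Sigma$ and $E,E'\subseteq\Delta$. Later letters are treated as before, but with $v'=v$ and $S'=S$. Acceptance is unchanged.

By Lemmas 3.1 and 4.1, $L$ is local, respectively pathwise, iff only finitely many $\beta$ occur in the words accepted by the corresponding automaton. This is the finiteness problem for a regular language. ∎

### 5.2 Trajectory constraints

Every criterion $L^C$ is $1$-pathwise, since $1$-windows reveal labels and dead ends. So EPDL$^c$ handles all regular trajectory constraints. For EPDL the boundary is a simple condition on words.

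**Lemma 5.1.** *$L^C$ has a $k$-conflict iff there are $\xi,\xi'\in(\Sigma\Lambda)^*$ with the same sequence of sorts, $\eta\in\Sigma(\Lambda\Sigma)^k$, and $\zeta,\zeta'\in(\Lambda\Sigma)^*$ with the same sequence of sorts, such that*

$$\xi\eta\zeta\in C,\qquad\xi'\eta\zeta'\in C,\qquad\xi\eta\zeta'\notin C .$$

**Proof.** Given such words, read $\xi$ and $\xi'$ as contexts without side trees, and read $\eta\zeta$ and $\eta\zeta'$ as paths.

Conversely, take a $k$-conflict. The tree $c[y]$ has no dead ends, since $c[x]$ and $d[y]$ have none. So it has a trace outside $C$. This trace must run through $y$, as otherwise it would be a trace of $c[x]$. Write it as $\xi\eta\zeta'$, where $\eta$ covers the first $k$ steps in $y$. The tree $d[y]$ supplies $\xi'$. Since $x{\restriction}k=y{\restriction}k$ and $x$ has no dead ends, $x$ has a trace $\eta\zeta$, and then $\xi\eta\zeta\in C$. ∎

For conflicts obtained from words, the reachable parts of the maps in Proposition 3.2 are deterministic. So for trajectory constraints the lower bound already holds on deterministic maps.

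From now on there is one sort, which we omit from traces.

**Example 2.** Let $|\mathtt B|\ge2$. The PDDL3 constraint "always $p$" has no $0$-conflict. The constraints "$p$ within $\ell$ steps" and "every $p$ is followed by $q$ within $\ell$ steps" have no $\ell$-conflict. So planning under each of them is expressible in EPDL.

The next four constraints have a $k$-conflict for every $k$, with $\eta$ consisting of $k+1$ empty valuations. Each entry in the table is a single valuation.

| Constraint | $\xi$ | $\zeta$ | $\xi'$ | $\zeta'$ |
|---|---|---|---|---|
| $p$ holds at some time | $\emptyset$ | $\{p\}$ | $\{p\}$ | $\emptyset$ |
| $p$ holds during at most one interval | $\{p\}$ | $\emptyset$ | $\emptyset$ | $\{p\}$ |
| every $p$ is followed by $q$ | $\{p\}$ | $\{q\}$ | $\emptyset$ | $\emptyset$ |
| every $p$ is preceded by $q$ | $\emptyset$ | $\emptyset$ | $\{q\}$ | $\{p\}$ |

Planning under any of these is expressible in EPDL$^c$ but not in $L^K_\mu$. The first row is the scanner requirement of the introduction.

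For $\ell\geq2$, the third row also gives an $(\ell-2)$-conflict for "every $p$ is followed by $q$ within $\ell$ steps". So every defining $L^K_\mu$-sentence for that constraint has a closure of size at least $|\mathtt B|^{\ell-2}$.

**Theorem 5.2.** *Let $|\mathtt B|\ge2$. Given an LTL$_f$ formula over proposition letters, with set of models $C$, it is PSPACE-complete to decide whether $L^C$-planning is definable in EPDL.*

**Proof.** By Theorem 3.1 and Lemma 3.1, definability fails iff the words of Lemma 5.1 exist for every $k$.

*Upper bound.* This condition is invariant under reversing $C$, since the reversals of $\zeta',\zeta,\eta,\xi',\xi$ can take the roles of $\xi,\xi',\eta,\zeta,\zeta'$. The reversal of $C$ has a deterministic automaton whose states, apart from an initial one, are sets of subformulas. It has exponentially many states, say $N$, and its transitions are computable in polynomial time.

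Witnesses exist for every $k$ iff there is one with $|\eta|\ge N^2$. Indeed, only two runs on $\eta$ are involved, and in such a witness their pair of states repeats, so $\eta$ can be pumped. We can guess such a witness letter by letter, storing three states and a counter up to $N^2$. By Savitch's theorem the problem is in PSPACE.

*Lower bound.* Satisfiability of LTL$_f$ is PSPACE-complete [6]. Given $\psi$, take a fresh letter $p$ and the constraint $\Diamond\psi\wedge\Diamond p$. If $\psi$ is unsatisfiable, there is no conflict. Otherwise $\Diamond\psi$ has arbitrarily long models. Take one of length at least $k+3$. Let $\xi\eta\zeta$ be this model with $p$ at the last position only, and let $\xi'\eta\zeta'$ be this model with $p$ at the first position only, where $|\xi|=|\xi'|=1$. Then $\xi\eta\zeta'$ contains no $p$, so there is a $k$-conflict. Thus planning is definable iff $\psi$ is unsatisfiable. ∎

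The last example shows that (Twins) cannot be dropped from Theorem 3.1.

**Example 3.** Let $\mathtt B=\{a\}$, and let $C$ say that if $p$ holds initially then $q$ never holds. Taking $\xi=\{p\}$, $\zeta'=\{q\}$ and all other valuations empty gives a $k$-conflict for every $k$. So $L^C$ is not local. But $C$ is closed under non-empty prefixes, and there is only one action. Hence an $L^C$-plan for $g$ exists iff the shortest strong plan for $g$ exists and respects $C$. This is expressed by

$$\theta_{\mathtt B,g}\wedge K\big(p\to[(?\neg Kg;a)^*]\neg q\big).$$

## 6 Conclusions and future work

Under the twin assumption, regular criteria fall into three decidable classes. For local criteria, the reduction of Yu, Li and Wang works after a change of guarded program. For pathwise criteria that are not local, converse actions suffice and fixpoints do not. For all others, neither extension suffices. The two readings of success that those authors distinguish lie in the first and the third class.

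Three questions remain open. First, we do not know whether fixpoints and converse together define more criteria than EPDL$^c$. The proof of Proposition 4.2 is an induction on $K$-depth, and it does not cover recursion through $K$. Second, Example 3 shows that criteria which name individual actions need a different characterization. Third, one can ask for the corresponding boundary for contingent plans, where later observations may rule out executions that were possible earlier.
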